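# A Conditional $n^{1/2-\varepsilon}$ Lower Bound for Approaching Clarke Stationary Points in Nonconvex Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing methods for nonsmooth, nonconvex image restoration are justified by convergence to Clarke stationary points. In this paper, we ask how close to such a point any method can come in polynomial time. We consider denoising of $n$-pixel images with first-order differences, a fixed weight $\beta$, and a fixed potential function $\varphi$ from a class that contains the three used by Chen and Zhou [SIAM J. Imaging Sciences, 3 (2010), pp. 765–790]. The observed image is itself within Euclidean distance $O(\sqrt n)$ of every stationary point. We show that once $\beta$ passes the convexity threshold $\beta|\varphi''(0^+)|=1/4$, the exponent $1/2$ cannot be lowered in polynomial time, unless every search problem that has a unique witness and reduces to the class CLS is solvable in polynomial time. Such problems include simple stochastic games and P-matrix linear complementarity problems. The result holds even when the gray levels, given as rational numbers in binary, are bounded by an arbitrarily small power of $n$.

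**Keywords.** Image restoration, nonsmooth and nonconvex optimization, Clarke stationary point, potential function, hardness of approximation

**AMS subject classification.** 90C26, 68Q17, 65K05, 94A08

## 1 Introduction

An image with $n=l\times l$ pixels is often recovered from an observation $b$ by minimizing

$$\|Ax-b\|^2+\beta\sum_e\varphi(d_e^Tx), \tag{1.1}$$

where $A$ models the blur and the $d_e$ are difference vectors. Chen and Zhou [7] studied (1.1) for nonconvex potential functions such as

$$\varphi_1(t)=\frac{\alpha|t|}{1+\alpha|t|},\quad \varphi_2(t)=\log(1+\alpha|t|),\quad \varphi_3(t)=(|t|+\alpha)^p, \tag{1.2}$$

with $\alpha>0$ and $0<p<1$. When $A$ has full column rank, their smoothing conjugate gradient method has a subsequence converging to a Clarke stationary point, whatever the starting point. It is natural to ask for a quantitative version of this guarantee in the Euclidean distance, which is the distance behind the peak signal-to-noise ratio.

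We consider the best conditioned case,

$$f_b(x)=\|x-b\|^2+\beta\sum_e\varphi(d_e^Tx), \tag{1.3}$$

where $e$ runs over the horizontal and vertical edges of the pixel grid and $d_e^Tx$ is the difference across $e$. The set $X(b)$ of Clarke stationary points is nonempty and is described by $0\in2(x-b)+\beta\sum_e\partial\varphi(d_e^Tx)d_e$. Since a pixel meets at most four edges, the potentials (1.2) give

$$\|x-b\|\le2\beta\varphi'(0^+)\sqrt n,\qquad x\in X(b). \tag{1.4}$$

The largest eigenvalue of $\sum_ed_ed_e^T$ is $4+4\cos(\pi/l)$. Hence, if $\beta|\varphi''(0^+)|\le1/4$, then $f_b-\|\cdot\|^2/n$ is convex, and the ellipsoid method finds the only stationary point to any number of digits in polynomial time. Parameter ranges of this kind are used in convex-nonconvex denoising [17].

Beyond this range, smoothing methods still reduce a stationarity residual below $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$ [4]. However, a small residual need not mean a small distance to a solution [11], and existing lower bounds do not settle the question of distance. The NP-hardness results for edge-preserving models in [2, 5] concern global minimizers. The bounds in [16] concern general Lipschitz functions given by an oracle.

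Two results on quadratic programs are closest to ours. Fearnley, Goldberg, Hollender and Savani [12] proved that computing a KKT point over a box is complete for the class CLS of continuous local search problems; see also [10, 14]. Their reduction needs exponentially accurate arithmetic, which the higher derivatives of (1.2) disturb unless the whole computation has exponentially small amplitude. Ahmadi and Zhang [1] used the Motzkin–Straus theorem [18] to show that even a rough approximation to a local minimizer over a polytope is NP-hard to find. This does not extend directly to stationary points, since the origin is stationary for a quadratic form on a cone whether or not it is a minimizer.

The aim of this paper is to show that (1.4) is essentially the best guarantee available in polynomial time. Fix $\varphi$ from (1.2) with rational parameters, a rational $\beta$ with $\beta|\varphi''(0^+)|>1/4$, and $\varepsilon>0$. We prove in Theorem 4.4 that coming within distance $n^{1/2-\varepsilon}$ of $X(b)$, for rational $b$ with $\|b\|_\infty\le n^\varepsilon$, is as hard as every search problem that has a unique witness and reduces to CLS.

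The proof joins the two constructions above at different scales. A quadratic program of exponentially small amplitude computes the witness. It then tilts a Motzkin–Straus form towards its hidden descent direction, in a way that leaves no stationary point at small or intermediate amplitude. Every stationary point must therefore display the witness at an amplitude that is only polynomially small.

The rest of the paper is arranged as follows. In Section 2, we construct the quadratic program with two scales. In Section 3, we build networks of pixels that realize arbitrary quadratic forms. In Section 4, we turn these networks into observed images and prove the lower bound.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $T$ is the componentwise projection onto $[0,1]$. The same letter denotes a quadratic form, its bilinear form and its matrix.

## 2 Problems description

### 2.1 Search problems with one witness

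**Definition 2.1.** A *unique CLS problem* is a search problem, possibly with a promise on its instances, such that

(i) every promised instance has exactly one witness, which has polynomial length and can be verified in polynomial time;

(ii) finding this witness reduces in polynomial time to a problem in CLS.

One example is the linear complementarity problem with a matrix promised to be a P-matrix [9, 13]. Another is computing the value vector of a stopping simple stochastic game [8, 9]. A third is the sink-of-verifiable-line problem [15], which is hard if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [3]. We use CLS only through the following result.

**Theorem 2.2.** [12] *The following problem is CLS-complete. Given a rational quadratic function $F$ on $\mathbb R^p$ and $\varepsilon'>0$ in binary, find $y\in[0,1]^p$ such that $\partial_iF(y)\le\varepsilon'$ whenever $y_i>0$, and $\partial_iF(y)\ge-\varepsilon'$ whenever $y_i<1$.*

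Write $\operatorname{res}_F(y)=\|y-T(y-\nabla F(y))\|_\infty$. If $\operatorname{res}_F(y)\le\varepsilon'/(1+\|\nabla^2F\|_\infty)$, then $T(y-\nabla F(y))$ solves the problem in Theorem 2.2. We also use the elementary inequality

$$|t-T(t-\lambda d)|\ge\lambda|t-T(t-d)|,\qquad t,\lambda\in[0,1]. \tag{2.1}$$

Fix a promised instance of a unique CLS problem. Write its verifier as a Boolean circuit of fan-in at most two with $k\ge2$ gates, counting the inputs as gates. We form the usual conflict graph. A vertex is a gate together with a consistent assignment to its wires, where the output gate must have the value 1. Two vertices are adjacent if they disagree on some wire.

The vertices of each gate form a clique, and independent sets of size $k$ correspond to accepting computations. So the graph, which has $m\ge k$ vertices, has a unique maximum independent set $W$, and $|W|=k$. The witness and $W$ can be computed from each other in polynomial time.

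The next lemma combines the shifted sampling of [6] with the decreasing gate weights of [12].

**Lemma 2.3.** *Given the instance and a rational $\vartheta>0$, we can compute in polynomial time a quadratic function $G_0$ on $\mathbb R^{N_0}$, distinct indices $o_1,\dots,o_m$ and $\varepsilon_0\in(0,1]$ such that $\|\nabla G_0(0)\|\le1$, $\|\nabla^2G_0\|\le1$, and every $y\in[0,1]^{N_0}$ with $\operatorname{res}_{G_0}(y)\le\varepsilon_0$ satisfies*

$$|y_{o_i}-1_W(i)|\le\vartheta,\qquad i=1,\dots,m.$$

**Proof** By Theorem 2.2, we can compute a quadratic function $F$ on $\mathbb R^p$ and $\varepsilon_1>0$ such that a polynomial-time decoder converts every rational $y\in[0,1]^p$ with $\operatorname{res}_F(y)\le2\varepsilon_1$ into $W$. Choose $r\ge2$ with $2^{1-r}(2+\|\nabla^2F\|_\infty)\le\varepsilon_1$, and put $\lambda=2^{-r}/(2p+1)$.

We first build a circuit with real inputs $y_1,\dots,y_p$. Its gates have the form $y_{p+j}=T(\ell_j(y))$, $j=1,\dots,J$, where $\ell_j$ is a rational affine function of earlier variables.

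For each shift $i=0,\dots,2p$, the circuit extracts $r$ binary digits from each number $y_j/2+i\lambda$, $j\le p$. From a remainder $t$ it computes the digit $T(\frac12+(t-\frac12)/\lambda)$ and the new remainder $T(2t-\text{digit})$. All digits are exact unless the number is at distance less than $\lambda/2$ from $2^{-r}\mathbb Z$. Each coordinate therefore spoils at most one shift.

An unspoiled shift yields, after doubling and applying $T$, a rational point within $2^{1-r}$ of the input in each coordinate. We run the decoder on every shift, using $T(2-t-t')$ as a NAND gate. For each vertex of the graph, we add the $2p+1$ answers, subtract $p$, and apply $T$. These last gates have the indices $o_1,\dots,o_m$. If the input has $\operatorname{res}_F\le\varepsilon_1$, then at least $p+1$ shifts return exactly $1_W$, and hence so does the circuit.

Now put

$$G_0(y)=F(y_1,\dots,y_p)+\frac12\sum_{j=1}^J\kappa^j\big(y_{p+j}-\ell_j(y)\big)^2,\qquad \varepsilon_0=\kappa^{J+1},$$

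where $0<\kappa<1$. On the unit box,

$$|\partial_jG_0-\partial_jF|\le C\kappa\quad(j\le p),\qquad |\kappa^{-j}\partial_{p+j}G_0-(y_{p+j}-\ell_j)|\le C\kappa.$$

Here $C$ is independent of $\kappa$, has polynomially many digits, and can be taken to bound the $l_1$ norms of the coefficients of the $\ell_j$.

Let $\operatorname{res}_{G_0}(y)\le\varepsilon_0$. Then the input has $\operatorname{res}_F\le(C+1)\kappa$, and by (2.1) each gate equation holds up to $(C+1)\kappa$. The accumulated error is at most $(C+1)^{J+1}\kappa$, so it suffices to take $\kappa=\min\{1,\varepsilon_1,\vartheta\}/(C+1)^{J+1}$. Finally, (2.1) allows us to multiply $G_0$ and $\varepsilon_0$ by the same small number to obtain the two norm bounds. □

### 2.2 A quadratic program with two scales

Let $B$ be the adjacency matrix of the graph. Following [18], define

$$\zeta=\frac1{16m^2},\qquad K=\zeta^{-2},\qquad Q=I+KB-\frac{\mathbf 1\mathbf 1^T}{k-1/2}.$$

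**Lemma 2.4.** *Let $u\ge0$, $\sigma=\sum_iu_i>0$ and $\sigma'=\sum_{j\notin W}u_j$.*

*(i) If $u^TQu\le\zeta\sigma^2$, then $u_i\ge\zeta\sigma$ for $i\in W$, and $(Qu)_j>\sigma$ for $j\notin W$.*

*(ii) $\sum_{i\in W}(Qu)_i\le Km\sigma'-\sigma/(2m)$.*

**Proof** (i) We may take $\sigma=1$. Then

$$\|u\|^2+Ku^TBu\le\frac1{k-1/2}+\zeta\le\frac{1-7/(16m)}{k-1}<1.$$

Hence $S=\{i:u_i\ge\zeta\}$ is independent. If $|S|\le k-1$, then

$$\|u\|^2\ge\frac{(1-m\zeta)^2}{k-1}\ge\frac{1-1/(8m)}{k-1},$$

a contradiction. So $S=W$. Every $j\notin W$ has a neighbor in $W$, which gives $(Qu)_j\ge K\zeta-1>1$.

(ii) Since $W$ is independent, the sum is at most $\sigma+Kk\sigma'-k\sigma/(k-1/2)=Kk\sigma'-\sigma/(2k-1)$. □

The following relaxed KKT conditions for a box $\prod_i[0,a_i]$ describe what an image can simulate. The essential point is that, up to $2^{-s}$, the error is quadratic in $v$ near the origin.

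**Definition 2.5.** Let $G$ be a quadratic function on $\mathbb R^N$ and let $a\in(0,1]^N$. We call $v$ an *$s$-KKT point* of $(G,a)$ if, with $\rho=\min\{\|v\|^2,1\}/s+2^{-s}$, the following hold for all $i$:

(K1) $0\le v_i\le a_i+|\partial_iG(v)|+\rho$;

(K2) if $v_i>0$, then $\partial_iG(v)\le\rho$;

(K3) if $v_i\le a_i-\rho$, then $\partial_iG(v)\ge-\rho$.

**Proposition 2.6.** *From the instance we can compute in polynomial time a pair $(G,a)$ in $N=N_0+m$ variables $v=(y,u)$, with*

$$\|\nabla G(0)\|\le1,\qquad\|\nabla^2G\|\le1/2, \tag{2.2}$$

*and a polynomially bounded integer $s_0\ge N$, such that for $s\ge s_0$ every $s$-KKT point satisfies*

$$u_i\ge\zeta/2\quad(i\in W),\qquad u_j=0\quad(j\notin W).$$

**Proof** Put $K_1=8Km^2$ and $\omega_1=1/(8Km)$, so that $\|\omega_1Q\|\le1/4$. Apply Lemma 2.3 with $\vartheta=1/(8K_1+8)$. For a large absolute constant $C$, put $\omega=\varepsilon_0N^{-C}$ and $a_0=\omega^4$, and choose $s_0\ge N^C$ with $2^{-s_0}\le a_0^2$. In this proof, $O^*$ hides a polynomial in $N$ that does not depend on $C$.

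Let $a_i=a_0$ for the variables $y$ and $a_i=1$ for the variables $u$. Define

$$G(y,u)=\omega a_0^2\,G_0(y/a_0)+\frac{\omega_1}2u^TQu-\omega^2\sum_{i=1}^mu_i\big((K_1+1)y_{o_i}-K_1a_0\big).$$

Then (2.2) holds. Let $v$ be an $s$-KKT point and let $\sigma=\sum_iu_i$. We have

$$|\partial_{y_j}G|\le\omega(a_0+\|y\|+\sigma),\qquad\rho\le(\|y\|+\sigma)/s+a_0^2.$$

Since $\sqrt N(\omega+1/s)\le1/2$, condition (K1) gives $\|y\|\le(4\sqrt N+1)a_0+\sigma$. Thus

$$\|v\|\le7N\max\{a_0,\sigma\}. \tag{2.3}$$

*Case 1: $\sigma\ge a_0$.* By (2.3),

$$\rho+|\partial_{u_i}G-\omega_1(Qu)_i|=O^*\big((1/s+\omega)\sigma\big)\le\omega_1\zeta\sigma.$$

So (K2) gives $(Qu)_i\le\zeta\sigma$ whenever $u_i>0$, and hence $u^TQu\le\zeta\sigma^2$. By Lemma 2.4(i), $u_i\ge\zeta\sigma$ on $W$ and $u_j=0$ outside $W$. If $\sigma<1/2$, then (K3) gives $(Qu)_i\ge-\zeta\sigma$ for all $i$, which contradicts Lemma 2.4(ii) with $\sigma'=0$. Therefore $\sigma\ge1/2$, and the assertion follows.

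*Case 2: $\sigma<a_0$.* We show that this case cannot occur. By (2.3), $\rho\le50N^2a_0^2\le\omega^3a_0$. For $\hat y=y/a_0$ we have

$$\partial_{y_j}G/(\omega a_0)=\partial_jG_0(\hat y)+O^*(\omega).$$

Thus (K1) gives $\|\hat y-T(\hat y)\|=O^*(\omega)$, and (K2) and (K3) give $\operatorname{res}_{G_0}(T(\hat y))=O^*(\omega)\le\varepsilon_0$. By Lemma 2.3, the number $c_i=(K_1+1)\hat y_{o_i}-K_1$ is within $1/4$ of $1$ for $i\in W$, and within $1/4$ of $-K_1$ otherwise.

Put $\tilde u=\omega_1u/(\omega^2a_0)$, so that $\partial_{u_i}G=\omega^2a_0((Q\tilde u)_i-c_i)$. From (K3) and (K2) we obtain

$$(Q\tilde u)_i>0\quad(i\in W), \tag{2.4}$$

$$\tilde u_i>0\ \Longrightarrow\ (Q\tilde u)_i\le\begin{cases}2,&i\in W,\\-K_1/2,&i\notin W.\end{cases} \tag{2.5}$$

Let $\tilde\sigma$ and $\tilde\sigma'$ be the sums in Lemma 2.4 for $\tilde u$. By (2.4), $\tilde u\ne0$, and Lemma 2.4(ii) gives $\tilde\sigma'>\tilde\sigma/(2Km^2)>0$. Then (2.5) yields

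$$\tilde u^TQ\tilde u\le2\tilde\sigma-K_1\tilde\sigma'/2<0.$$

By Lemma 2.4(i), $(Q\tilde u)_j>0$ for all $j\notin W$. So (2.5) forces $\tilde\sigma'=0$, a contradiction. □

## 3 Networks of pixels

**Assumptions on $\varphi$:** We assume that $\varphi$ is even and satisfies the following conditions.

(i) Its restriction to $[0,\infty)$ is three times continuously differentiable, with $\varphi'>0$, $\varphi''<0$ and $\varphi'''>0$, and $\varphi'''$ is nonincreasing.

(ii) $\varphi$, $\varphi'$ and $\varphi''$ can be evaluated at rational $t\ge0$ to any number of digits in polynomial time.

Derivatives at $0$ are taken from the right. The functions (1.2) with rational parameters satisfy these assumptions.

From now on, $\varphi$ and a rational $\beta$ with $\beta|\varphi''(0^+)|>1/4$ are fixed, and constants may depend on them. Put $h=\beta\varphi/2$ and $\theta=-h''(0^+)>1/8$. Dividing all gray levels by $\gamma=h'(0^+)$ replaces $h(t)$ by $h(\gamma t)/\gamma^2$ and preserves $\theta$. So we may assume $h'(0^+)=1$. Stationarity then reads

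$$x-b+\sum_e\xi_ed_e=0,\qquad\xi_e\in\partial h(d_e^Tx), \tag{3.1}$$

where the edges may be oriented arbitrarily. The function $h(t)+\theta t^2/2$ is convex, and every $\xi\in\partial h(t)$ satisfies $|\xi|\le1$ and $\xi t\ge0$. Monotonicity of $h''$ and $h'''$ gives

$$h'(t)\ge1-\theta t,\qquad|h''(t)|\le\min\{\theta,1/t\},\qquad h'''(t)\le\theta/t\qquad(t>0). \tag{3.2}$$

A *network* is a set $\Omega$ of pixels in which every edge between two pixels of $\Omega$ is declared *rigid*, a *hinge*, or *soft*. A hinge has the coefficient $\theta_e=\theta$, and a soft edge has a coefficient $\theta_e\in(0,\theta)$. On the space $V$ of images with zero difference across all rigid edges, the *energy* of the network is

$$E(y)=\|y\|^2-\sum_{e\text{ hinge or soft}}\theta_e(d_e^Ty)^2.$$

A *strut* is a straight oriented path of $2L+q$ pixels, $q\ge0$. Its first $L$ pixels and its last $L$ pixels are its *arms*. Edges inside an arm are rigid, and the other $q+1$ edges are hinges. We give its edges, in order, the multipliers

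$$\bar\xi_e:\quad\tfrac1L,\tfrac2L,\dots,\tfrac{L-1}L,\ 1,\dots,1,\ \tfrac{L-1}L,\dots,\tfrac1L.$$

The next estimate will exclude stationary points far from the intended ones.

**Lemma 3.1.** *For every $y$ on a strut and all $\xi_e\in\partial h(d_e^Ty)$,*

$$\sum_e(\xi_e-\bar\xi_e)d_e^Ty\ge-2\theta\sqrt{2/L}\,\|y\|^2.$$

**Proof** Let $t=d_e^Ty$. We claim that $(\xi_e-\bar\xi_e)t\ge-\min\{1,2\theta\|y\|\}\,\bar\xi_et$. If $2\theta\|y\|\ge1$ or $t\le0$, this follows from $\xi_et\ge0$. Otherwise $0<\theta t\le2\theta\|y\|<1$, and

$$(\xi_e-\bar\xi_e)t\ge(1-\bar\xi_e-\theta t)t\ge-\theta\bar\xi_et^2,$$

which proves the claim. Now sum over $e$ and use $\|\sum_e\bar\xi_ed_e\|=\sqrt{2/L}$. □

A *load* is a network with a distinguished pixel, its *port*, such that $E$ is positive definite when the port value is zero. Its *stiffness* is the minimum of $E$ when the port value is one.

**Lemma 3.2.** *There are $q\ge1$ and $\lambda\ge0$ with $\theta\lambda<1$ such that, for every sufficiently large $L$, there are loads of arbitrarily negative stiffness of the following form. The load is a rectangle whose rows are struts of length $2L+q$, oriented to the right, and its port is in the bottom row. Either all vertical edges are rigid, or they are all soft with a common coefficient and every column satisfies $\sum_e(d_e^Ty)^2\le\lambda\|y\|^2$.*

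**Proof** (i) Let $\theta\ge1/2$. Take $q=1$, $\lambda=0$, $L>\theta$, rigid vertical edges, and the port in the middle column. With $r$ rows,

$$E=r\big[L(y_-^2+y_+^2)+y_0^2-\theta(y_0-y_-)^2-\theta(y_+-y_0)^2\big].$$

This is a load of stiffness $r(1-2\theta L/(L-\theta))$, which tends to $-\infty$ as $r$ grows.

(ii) Let $1/8<\theta<1/2$. The number $\lambda_q=2+2\cos(\pi/(q+1))$ is the largest eigenvalue both of the matrix $\operatorname{tridiag}(-1,2,-1)$ of order $q$ and of the Laplacian of a path with $q+1$ vertices. Take the least $q$ with $2\theta\lambda_q>1$, and put $\lambda=\lambda_q$. Then $\theta\lambda<1$, because $\lambda_1=2$, while $\lambda_q<2\lambda_{q-1}\le1/\theta$ if $q\ge2$.

Use $q+1$ rows and soft vertical edges of coefficient $\theta'$, with the port in the left arm of the bottom row. For $\theta'=0$, the energy is positive definite when the arms vanish, and hence on all of $V$ for large $L$. For $\theta'=\theta$, the tensor product of the two top eigenvectors vanishes on the arms and has energy $(1-2\theta\lambda)\|y\|^2<0$. So there is a first $\theta^*\in(0,\theta)$ at which the energy with zero port value is singular. It is positive semidefinite there.

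Regard each arm as one variable, and multiply the resulting rectangular array of variables by checkerboard signs. The off-diagonal entries of $E$ between neighbors become negative. The array without its corner is connected, so by the Perron–Frobenius theorem there is a null vector $v$ that is positive away from the port. If $\chi$ is the indicator of the port's arm, then $E(\chi,v)\ne0$. Thus $E(\chi+tv)=E(\chi)+2tE(\chi,v)$ is unbounded below. Fixing $t$ and taking a rational $\theta'$ slightly below $\theta^*$ gives a load whose stiffness is as negative as we wish. □

We now fix some constants. Put $c_0=(1-\theta\lambda)/3$. Take $L$ as in Lemma 3.2 and $\tau_0>18$ such that

$$2\theta\sqrt{2/L}\le c_0,\qquad8/(\tau_0-18)\le c_0. \tag{3.3}$$

Put $\theta_0=|h''(\tau_0)|/2$. A *spring* is a fixed load from Lemma 3.2 with stiffness below $-8(2L+q)-1$. A *tuner* is a single pixel attached to the rest of the network by one soft edge, of coefficient $\theta'\le2\theta_0$. If its neighbor has the value $t$, minimizing over the tuner adds $-\theta't^2/(1-\theta')$ to the energy and leaves the difference $\pm t/(1-\theta')$ across the edge.

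In the rest of the paper, $O^*$ hides a polynomial in $s$ that depends only on $\varphi$ and $\beta$.

**Proposition 3.3.** *For $N\le s$ we can construct, in time polynomial in $s$, a network $\Omega$ inside a square tile of even side with $O^*(1)$ pixels, at distance at least $3s$ from its boundary. It has $2N$ distinguished hinges $e_1,\dots,e_{2N}$. Regard $V$ as a space of images on the tile, and put $z(y)=(d_{e_i}^Ty)_{i\le2N}$ and $V_0=\{y\in V:z(y)=0\}$. Then the following hold.*

*(i) All hinges lie in pairwise disjoint struts. Every soft edge is a vertical edge of a spring, or a tuner edge with coefficient in $[2\theta_0/3,3\theta_0/2]$.*

*(ii) $E\ge0$ on $V$, and $\|y\|^2=O^*(E(y))$ on $V_0$. There is a linear map $Z_0:\mathbb R^{2N}\to V$ of norm $O^*(1)$ with $z(Z_0z)=z$ and $E(Z_0z)=0$.*

*(iii) For the tuner edges there are linear functions $\gamma_e(R)$ of a symmetric matrix $R$, of norm $O^*(1)$, such that the form $E_R(y)=\sum_e\gamma_e(R)(d_e^Ty)^2$ satisfies $Z_0^TE_RZ_0=R$.*

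*(iv) For $\Gamma\ge1$ and $\hat a\in[0,1]^{2N}$ there is $\tilde y\in V$ with $\|\tilde y\|=O^*(\Gamma)$ and $z(\tilde y)=\hat a$, whose difference is at least $\Gamma$ across every other hinge and zero across every soft edge.*

**Proof** *Cells.* A cell is a square of odd side $\ell$, a large constant. Its middle row and middle column form a rigid cross. We attach $\lfloor\ell/4\rfloor$ tuners below the middle row. Above it we place springs, each joined to the row through one extra pixel under its port, with two rigid edges. The attachments are kept at distance at least two from each other, from the middle column and from the boundary of the cell. There is room for at least $\ell/(2(2L+q))$ springs.

The crosses of neighboring cells meet in one edge, called a *link*. Where no link is wanted, we delete the end pixels of the crosses.

Give the cross the value one and minimize the energy of the cell, with all tuner coefficients equal to $\theta_0$. The result exceeds $\ell$ if there are no springs, and is negative if all are present. Given a target in $[0,10\theta]$, we can therefore choose the number of springs so that the target is missed by $O(1)$, uniformly in $\ell$. Changing the common tuner coefficient by $O(1/\ell)$ then attains the target exactly.

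*A planar form.* With $i,j$ running from $1$ to $2N$, define

$$\begin{aligned}P={}&\sum_{i,j}\Big[(c_{ij}+r_{i,j-1}+r_{ij}+t_{i-1,j}+t_{ij})^2+(r_{i,j-1}-r_{ij})^2+(t_{i-1,j}-t_{ij})^2\Big]\\&+\sum_i\big[c_{ii}^2+(r_{i0}+\pi_i)^2\big].\end{aligned}$$

The products $r_{i,j-1}r_{ij}$ and $t_{i-1,j}t_{ij}$ cancel, and every remaining mixed product has coefficient 2. These products are the edges of a planar graph. To see this, draw $c_{ij}$ at $(j,i)$, $r_{ij}$ at $(j+\frac12,i)$, $t_{ij}$ at $(j,i+\frac12)$ and $\pi_i$ at $(0,i)$. The degrees are at most 6, and the diagonal coefficients of $P$ are at most 4.

Put $z_i=r_{i0}-\pi_i$. Then $P$ vanishes at

$$r_{ij}=z_i/2,\qquad t_{ij}=-z_j/2,\qquad\pi_i=-z_i/2,\qquad c_{ij}=z_j-z_i. \tag{3.4}$$

If $z=0$, every variable is $O(N\sqrt P)$. Indeed, the squares in $P$ bound in turn $r_{i0}=\pi_i$, all $r_{ij}$, the $t_{ii}$, all $t_{ij}$, and all $c_{ij}$.

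*Layout.* By [19], a planar graph with $\nu$ vertices can be drawn in polynomial time on an $O(\nu)\times O(\nu)$ grid as follows. Vertices are disjoint horizontal segments. Edges are nonoverlapping vertical segments that meet only the segments of their two ends.

Take such a drawing of our graph. Put a cell at each covered grid point, and link consecutive cells along each segment. One link on each vertical segment is a hinge, and all other links are rigid. Each variable of $P$ thus becomes a rigidly connected union of crosses, which we call a *hub*. Each hinge link forms a strut with $q=0$ together with the $L$ pixels on either side of it.

Let $e_i$ be the hinge oriented from the hub $\pi_i$ to the hub $r_{i0}$. Number the hubs other than the $\pi_i$, and orient the remaining hinge links towards the larger number. Property (i) now holds.

A hinge link contributes $-\theta(t-t')^2$ to the energy. In each hub, give one cell the target $\theta(\text{diagonal coefficient}+\text{degree})$, and give the others the target zero. The minimum of $E$ for given hub values is then exactly $\theta P$. The excess of $E$ over this minimum is uniformly positive definite in the remaining variables, since there are only finitely many types of cells. Together with (3.4), this proves (ii).

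For (iii), use one tuner at each hub $c_{ij}$, $i<j$, one at each hub $\pi_i$, and the identity

$$z^TRz=-\sum_{i<j}R_{ij}(z_i-z_j)^2+\sum_i\Big(\sum_jR_{ij}\Big)z_i^2.$$

For (iv), let $\tilde y$ on a numbered hub be $\Gamma$ times its number, and set $\pi_i=r_{i0}-\hat a_i$. Tuners and ports take the value of their hub. On a spring, $\tilde y$ is constant along columns and increases by $\Gamma$ across each hinge. Outside $\Omega$ it is zero. □

## 4 Hardness results

Let $(G,a)$ satisfy (2.2), with $N\le s$. For $z=(v,v')\in\mathbb R^{2N}$, define $M$, $g$ and $\hat a$ by

$$\tfrac12z^TMz+g^Tz=\tfrac12\|v+v'\|^2+G(v)-G(0),\qquad\hat a=(0,a).$$

Then $\|M\|\le3$, $\|g\|\le1$, and

$$z^TMz\ge\tfrac12\|z\|^2\qquad(z\ge0). \tag{4.1}$$

Put $\delta=s^{-C_1}$, $\Gamma=s^{C_2}$ and $\eta=s^{-C_3}$. The constants $C_1,C_2,C_3$ are chosen sufficiently large in this order, and $s$ exceeds a constant depending on them. The factors hidden in $O^*$ never depend on these constants.

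### 4.1 Construction of the observed image

Take the network of Proposition 3.3. We call an edge of the tile *outer* if it has an end outside $\Omega$. For a symmetric matrix $R$ with $\|R\|\le4$, define an image $\bar x$ on the tile as follows.

- Outside $\Omega$, it is a checkerboard with the values $\pm1/\eta$.
- On the rows of a spring with soft edges, it takes the values $0,\tau,2\tau,\dots$ from the bottom up, where $-h''(\tau)$ is their coefficient.
- On a tuner with edge $e$, it takes the value $\tau_e$ with $-h''(\tau_e)=\theta_e-\delta\gamma_e(R)$.
- Elsewhere it is zero.

The numbers $\tau_e$ lie in a fixed compact subinterval of $[\tau_0,\infty)$, on which $h'''$ is bounded away from zero. All differences of $\bar x$ across rigid edges and hinges vanish. With $\tilde y$ from Proposition 3.3(iv), put

$$x^0=\bar x+\eta\tilde y,\qquad H_R(y)=\|y\|^2+\sum_{e\text{ not rigid}}h''(|d_e^Tx^0|)(d_e^Ty)^2\quad(y\in V).$$

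By (3.2), $H_R=E+\delta E_R+\Delta_R$, where $\Delta_R$ comes from the hinges and outer edges and satisfies

$$\|\Delta_R\|=O^*(\eta\Gamma),\qquad\|\Delta_R-\Delta_{R'}\|=O^*(\eta\delta)\|R-R'\|.$$

In particular, $H_R\ge E/2$ on $V_0$. Let $Z_Rz$ minimize $H_R$ on $\{y\in V:z(y)=z\}$. The range of $Z_R$ is $H_R$-orthogonal to $V_0$, and Proposition 3.3(ii) gives $\|Z_R-Z_0\|=O^*(\delta)$. Here $Z_0$ always denotes the map of Proposition 3.3.

**Lemma 4.1.** *There is $R$ with $\|R\|\le4$ and $Z_R^TH_RZ_R=\delta M$. It can be computed to any number of digits in polynomial time.*

**Proof** Put $S(R)=Z_R^TH_RZ_R$. The differences $Z_R-Z_{R'}$ and $Z_R-Z_0$ map into $V_0$, so

$$S(R)=Z_R^T(H_R-E)Z_0,\qquad S(R)-S(R')=Z_R^T(H_R-H_{R'})Z_{R'}.$$

By Proposition 3.3(iii) and the bounds above, $\Psi(R)=S(R)/\delta-R$ has norm and Lipschitz constant $O^*(\delta+\eta\Gamma/\delta)\le1/2$. Hence $R\mapsto M-\Psi(R)$ is a contraction of the ball $\|R\|\le4$, and its fixed point has the required property. Each iteration halves the error. It needs only bisection for the $\tau_e$ and the solution of polynomially conditioned linear systems. □

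Fix this $R$, and write $H=H_R$ and $Z=Z_R$. The multipliers $\bar\xi_e$ are already defined on struts. Put $\bar\xi_e=0$ on the other rigid edges, and $\bar\xi_e=h'(d_e^T\bar x)$ on soft and outer edges. Put $\xi^0_e=\bar\xi_e$ on rigid edges, and $\xi_e^0=h'(d_e^Tx^0)$ on all others. Define

$$\bar b=\bar x+\sum_e\bar\xi_ed_e,\qquad b^0=x^0+\sum_e\xi_e^0d_e-\eta\delta\sum_{i=1}^{2N}g_id_{e_i}. \tag{4.2}$$

Then $\|b^0-\bar b\|=O^*(\eta\Gamma)$.

### 4.2 Stationary points on one tile

In this subsection, $b'$ is any image on the tile with $\|b'-b^0\|\le4^{-s}$, and $x$ is any point of $X(b')$.

**Lemma 4.2.** *We have $\|x-\bar x\|=O^*(\eta\Gamma)$. Moreover, $d_e^Tx=0$ on rigid edges and $d_e^Tx\ge0$ on hinges.*

**Proof** Put $y=x-\bar x$. By (3.1),

$$y+\sum_e(\xi_e-\bar\xi_e)d_e=b'-\bar b. \tag{4.3}$$

Thus $\|y\|_\infty\le9$. We multiply (4.3) by $y$ and bound the contributions of the edges from below.

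- The struts contribute at least $-c_0\|y\|^2$, by Lemma 3.1 and (3.3).
- The other rigid edges contribute nonnegative terms.
- The soft edges of springs contribute at least $-\theta\lambda\|y\|^2$, since $h(t)+\theta t^2/2$ is convex.
- Tuner edges and outer edges have $|d_e^T\bar x|\ge\tau_0$ and $|d_e^Ty|\le18$. By (3.2) and (3.3), they contribute at least $-c_0\|y\|^2$.

Hence $c_0\|y\|\le\|b'-\bar b\|=O^*(\eta\Gamma)$.

Next, multiply (4.3) by the indicator of a level set $\{y>t\}$. On soft and outer edges we now have $|\xi_e-\bar\xi_e|\le\theta|d_e^Ty|$. On a rigid edge or hinge that crosses the level, $|\xi_e-\operatorname{sign}(d_e^Ty)|\le\theta|d_e^Ty|$. Summing over these crossing edges, we obtain

$$\sum_e\big(1-\bar\xi_e\operatorname{sign}(d_e^Ty)\big)=O^*(\eta\Gamma)<1/L.$$

Every term is nonnegative. A rigid edge with $d_e^Ty\ne0$, or a hinge with $d_e^Ty<0$, would contribute at least $1/L$ for a suitable $t$. So there is no such edge. □

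**Lemma 4.3.** *The vector $v=(d_{e_i}^Tx/\eta)_{i\le N}$ is an $s$-KKT point of $(G,a)$.*

**Proof** Put $w=(x-x^0)/\eta$ and $z=z(w)$. By Lemma 4.2, $w\in V$, $\|w\|=O^*(\Gamma)$, and $z=(v,v')\ge-\hat a$.

Call a hinge *closed* if $d_e^Tx=0$. On a closed hinge, $\xi_e\le1=h'(0^+)$. Inserting (4.2) into (3.1) and expanding $h'$ about $d_e^Tx^0$ gives

$$H(w,y)+\delta g^Tz(y)+r^Ty=\sum_{e\text{ closed}}\mu_ed_e^Ty\qquad(y\in V), \tag{4.4}$$

where $\mu_e\ge0$ and

$$\|r\|\le O(\eta\|w\|^2)+4^{-s}/\eta. \tag{4.5}$$

Write $w=Zz+w_0$ with $w_0\in V_0$. On a closed hinge, $d_e^Tw=-d_e^T\tilde y\le0$. So $y=w$ in (4.4), together with Lemma 4.1, gives

$$\delta(z^TMz+g^Tz)+H(w_0)\le\|r\|\|w\|=O^*(\eta\Gamma^3)\le\delta.$$

Applying (4.1) to $z+\hat a$, we get $\|z\|=O^*(1)$, and then $\|w\|=O^*(1)$. This bound does not involve $\Gamma$. Thus $\Gamma>2\|w\|$, and only the hinges $e_i$ can be closed.

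Now $y=w_0$ in (4.4) gives $\|w_0\|=O^*(\|r\|)$. Taking $y$ in the range of $Z$ gives

$$0\le z+\hat a\ \perp\ Mz+g+\hat r\ge0,\qquad\|\hat r\|=O^*(\|r\|/\delta).$$

Write $\hat r=(r',r'')$. The second block of this system says that $v_i'=\max\{-a_i,-v_i-r_i''\}$. The first block then reads

$$0\le v_i\ \perp\ \max\{v_i-a_i+r_i'',0\}+\partial_iG(v)+r_i'-r_i''\ge0.$$

This implies (K1)–(K3) for every $\rho\ge2\|\hat r\|$.

It remains to bound $\hat r$. Put $\nu=\min\{\|v\|,1\}$. Since $|v_i'|\le|v_i|+|r_i''|$ and $\|w\|=O^*(1)$, we have $\|w\|=O^*(\nu+\|r\|/\delta)$. Insert this into (4.5). As $\|r\|\le1$, the term $O^*(\eta\|r\|^2/\delta^2)$ can be absorbed on the left. Therefore

$$2\|\hat r\|\le O^*(\eta/\delta)\,\nu^2+O^*\big(4^{-s}/(\eta\delta)\big)\le\nu^2/s+2^{-s}.\qquad\square$$

### 4.3 The lower bound

**Theorem 4.4.** *Let $\varphi$ satisfy the Assumptions on $\varphi$, let $\beta$ be rational with $\beta|\varphi''(0^+)|>1/4$, and let $\varepsilon>0$. Suppose that a polynomial-time algorithm, given any rational image $b$ with $n=l\times l$ pixels and $\|b\|_\infty\le n^\varepsilon$, returns a list of images of which at least one, $\hat x$, satisfies*

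$$\operatorname{dist}(\hat x,X(b))\le n^{1/2-\varepsilon},$$

*where $X(b)$ is the set of Clarke stationary points of (1.3). Then every unique CLS problem is solvable in polynomial time.*

**Proof** Given an instance, take $(G,a)$ and a sufficiently large, polynomially bounded $s\ge s_0$ from Proposition 2.6. Construct the tile above, and let $n_0=O^*(1)$ be its number of pixels.

Repeat $x^0$ and $b^0$ periodically on $\Lambda\times\Lambda$ tiles, so that $n=\Lambda^2n_0$. The checkerboard continues across the seams because the side of a tile is even. Add $h'(d_e^Tx^0)d_e$ to the periodic image $b^0$ for every seam edge $e$. Round the result, with error at most $8^{-s}$ in each pixel, to an image $b$ that is rational in the original unit of gray level. Then $\|b\|_\infty=O(1/\eta)$.

Let $x\in X(b)$. By (3.1), $\|x-x^0\|_\infty\le9$. Let $m_j$ be the maximum of $|x-x^0|$ over the pixels at grid distance at least $j$ from all copies of $\Omega$. For $j\ge1$, every edge at such a pixel has $|d_e^Tx^0|\ge18+1/(2\eta)$. Hence (3.1), (3.2) and (4.2) give

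$$m_j\le8^{-s}+16\eta\,m_{j-1}\le8^{-s}+m_{j-1}/2.$$

It follows that $m_{3s}\le11\cdot8^{-s}$. So on the seams, the multipliers $\xi_e$ differ by $O(8^{-s})$ from those built into $b$. The restriction of $x$ to any tile is therefore stationary for an image $b'$ with $\|b'-b^0\|=O^*(8^{-s})\le4^{-s}$.

By Lemma 4.3 and Proposition 2.6, every tile has $m$ known edges, one for each vertex of the graph, with the following property. The difference of $x$ across the edge is at least $\eta\zeta/2$ if the vertex is in $W$, and is zero otherwise.

Take $\Lambda$ to be a sufficiently large fixed power of $s$, so that in particular $\|b\|_\infty\le n^\varepsilon$ in the original unit. Run the algorithm, and let $x\in X(b)$ be nearest to $\hat x$. On some tile, the distance between $\hat x$ and $x$ is

$$O(n^{1/2-\varepsilon}/\Lambda)=O(\sqrt{n_0}\,n^{-\varepsilon})<\eta\zeta/8.$$

On that tile, the $k$ largest of the $m$ differences of $\hat x$ identify $W$. We try every tile of every image in the list and test the resulting set for independence. This finds $W$, and hence the witness, in polynomial time. □

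**Remark 4.1** For $\varphi_1$, $\varphi_2$ and $\varphi_3$, the condition on $\beta$ is $\beta\alpha^2>1/8$, $\beta\alpha^2>1/4$ and $\beta p(1-p)\alpha^{p-2}>1/4$, respectively. By (1.4) and the convexity noted in Section 1, neither the exponent $1/2$ nor the threshold $1/4$ can be improved.

**Remark 4.2** The list in Theorem 4.4 may consist of all the iterates of a method. Suppose that some unique CLS problem has no polynomial-time algorithm. Then the subsequential convergence given by [7, Theorems 2.6 and 3.4] cannot be strengthened to a polynomial bound on the time needed to come within $n^{1/2-\varepsilon}$ of a stationary point. This holds for every choice of smoothing function, search direction and line search, and equally for methods that add variables.

## 5 Conclusions

For denoising with first-order differences and the potential functions of [7], the convexity threshold separates two extremes. Up to the threshold, the stationary point can be computed to any accuracy in polynomial time. Above it, no polynomial-time method improves the trivial distance bound $O(\sqrt n)$ by a power of $n$, unless all unique CLS problems are solvable in polynomial time.

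This is a worst-case statement, and the gray levels of the hard images have polynomially many digits. We have not treated second-order differences or the Gaussian blur used in the experiments of [7]. It remains open whether distance $o(\sqrt n)$ is attainable, and whether the uniqueness requirement in Theorem 4.4 can be removed.
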